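\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the approximation of singular functions\\ by tanh neural networks with two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that tanh networks with two hidden layers converge at a stretched exponential rate for large classes of singular functions. In dimension $d\ge2$, width $N$ gives an error $O(\exp(-cN^{1/(4d^2)}))$ in the supremum norm for every continuous subanalytic function on a closed cube, and in $L^p$, $p<\infty$, for every bounded one. The same rate holds in $H^1$ for the solution of every well-posed linear second-order Dirichlet or Neumann problem in divergence form, with bounded subanalytic coefficients and data, on a bounded subanalytic Lipschitz domain. This rests on a weighted analytic regularity theorem that holds on all bounded open subanalytic sets, in every dimension. We also show that, in fixed dimension, two hidden layers emulate tanh and ReLU networks of any fixed depth. The required width is polynomial in the original width and in the logarithms of the weight bound and the accuracy.
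\end{abstract}

\section{Introduction}

Neural networks are widely used as trial functions for partial differential equations (PDEs). In physics-informed learning \cite{RPK} a common choice is a network with the hyperbolic tangent activation and a small number of layers. One attraction of such networks is that they need no mesh, so that they are easily applied to complicated geometries and to solutions whose singularities are not known in advance.

Approximation theory supports this choice when the target is smooth. Algebraic rates are known for functions of finite smoothness \cite{Yar,LWWZ}, and exponential rates for analytic functions \cite{Mha,OSZ}. Here, as is usual in this literature, \emph{exponential} means $O(\exp(-cN^\alpha))$ for some $\alpha>0$. De Ryck, Lanthaler and Mishra \cite{DLM} obtained both kinds of rate, in Sobolev norms, with only two hidden tanh layers. They argued that this architecture can compete with much deeper ReLU networks.

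Solutions of PDEs, however, are seldom analytic up to the boundary, even when all data are piecewise analytic. Corners, edges, material interfaces and shocks limit their Sobolev regularity, and the bounds of \cite{DLM} then give at best a low algebraic rate. Three gaps in the theory stand out.
\begin{itemize}
\item Exponential rates for corner and edge singularities were proved by Marcati, Opschoor, Petersen and Schwab \cite{MOPS}. They use ReLU networks whose depth grows with the accuracy. For ReLU networks this growth is unavoidable \cite{Yar,LWWZ}. These results do not say whether two tanh layers remain competitive for singular targets.
\item Such rates depend on weighted analytic regularity, which has been established for polygons and three-dimensional polyhedra \cite{BG,CDN}. We know of no such theory for general curved geometries in three dimensions, with tangent faces or touching inclusions, or for general singular geometries in higher dimensions. For these problems we know of no exponential rate for networks of any depth.
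\item When the input dimension grows, every additional ReLU layer can save an exponential factor in the width \cite{Saf}. Many PDEs have a small fixed dimension and call for high accuracy. It is natural to ask how much can be gained by going beyond two hidden layers in that regime.
\end{itemize}

This paper addresses these points for \emph{subanalytic} geometries and data. The class contains all functions built from analytic functions on compact cubes by finitely many arithmetic operations, case distinctions, minimizations and implicit definitions. It includes every solid bounded by finitely many polynomial or rational patches. In Theorem \ref{thm:main} we prove that, for $d\ge2$, two hidden layers of width $N$ give
\begin{equation}\label{eq:rate}
\norm{f-\widehat f^N}_{W^{k,p}(\Omega)}\le C\exp\big(-cN^{1/(4d^2)}\big)
\end{equation}
for subanalytic $f$ on a bounded Lipschitz domain. The only further assumption is that $f\in W^{k,q}$ for some $q>p$ or, if $p=\infty$, that the $k$-th derivatives of $f$ are H\"older continuous. The constants depend on $f$, but the exponent does not. Entropy solutions of Burgers' equation with subanalytic initial data are covered in $L^p$, $p<\infty$, through the formation and merging of shocks.

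Our principal application concerns elliptic problems, whose solutions are usually not subanalytic. Theorem \ref{thm:reg} establishes weighted analytic regularity for well-posed linear second-order systems with bounded subanalytic coefficients and data, under Dirichlet or Neumann conditions, on any bounded open subanalytic set. If the domain is also Lipschitz, then \eqref{eq:rate} holds for the solution in the energy norm (Theorem \ref{thm:pde}). The proof uses a group of bi-Lipschitz maps that preserves the geometry and depends analytically on its parameter. Finally, Theorem \ref{thm:collapse} shows that in fixed dimension any fixed number of tanh or ReLU layers can be replaced by two. The cost is polynomial in the width and in the logarithms of the weight bound and the accuracy.

Section \ref{sec:pre} fixes notation and states the results that we use from subanalytic geometry. Section \ref{sec:rat} passes from rational functions to networks, and Section \ref{sec:flow} constructs the group. The main results are proved in Section \ref{sec:main} and compared with earlier work in Section \ref{sec:disc}.

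\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Sobolev spaces}

Positive constants $c,C$ may change from line to line. They never depend on accuracy, degree or width parameters. We write $I=[0,1]^d$, and $\D_r^m$ for the open polydisc of radius $r$ about $0\in\mathbb C^m$. A function of real variables \emph{extends to a complex set with bound $M$} if it agrees, at the real points of that set, with a holomorphic function of modulus at most $M$. We write $f\approx_\eta g$ on $E$ if $|f-g|\le\eta$ outside a subset of $E$ of measure at most $\eta$.

A Lipschitz domain is locally the region above a Lipschitz graph. For $k\in\N_0$, $0<\gamma<1$ and $p<\infty$, the space $W^{k+\gamma,p}(\Omega)$ consists of the $f\in W^{k,p}(\Omega)$ whose derivatives $g$ of order $k$ satisfy
\[
\int_\Omega\int_\Omega\frac{|g(x)-g(y)|^p}{|x-y|^{d+\gamma p}}\,dx\,dy<\infty .
\]
It carries the usual norm. We set $W^{k+\gamma,\infty}(\Omega)=C^{k,\gamma}(\overline\Omega)$.

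The degree of a rational function is the larger of the total degrees of its numerator and denominator. For a polynomial $P$, let $\norm P_*$ be the sum of the moduli of its coefficients. Suppose that $\deg P\le n$, $n\ge1$, and that $K$ is a cube of side $\delta\le1$ inside a fixed bounded set. The classical inequalities of Markov and Chebyshev give
\begin{equation}\label{eq:markov}
\norm{\partial_iP}_{L^\infty(K)}\le2n^2\delta^{-1}\norm P_{L^\infty(K)},\qquad
\norm P_*\le(C/\delta)^n\norm P_{L^\infty(K)}.
\end{equation}
The first inequality implies that
\begin{equation}\label{eq:subcube}
|P|\ge\tfrac12\norm P_{L^\infty(K)}\quad\text{on a subcube of $K$ of side }\delta/(4dn^2).
\end{equation}

\subsection{Neural networks}

Let $\sigma=\tanh$. A tanh network with $L$ hidden layers is a map $\mathcal A_{L+1}\circ\sigma\circ\mathcal A_L\circ\dots\circ\sigma\circ\mathcal A_1$, where the $\mathcal A_i$ are affine and $\sigma$ acts componentwise. The widths of the hidden layers are the output dimensions of $\mathcal A_1,\dots,\mathcal A_L$. All coefficients of the $\mathcal A_i$, including the biases, are called weights.

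\subsection{Subanalytic functions}

\emph{Subanalytic} always means globally subanalytic. The subanalytic sets form the smallest family that contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes, and is closed under Boolean operations, products and projections. A function is subanalytic if its graph is. Compositions, inverses, derivatives, distance functions and partial infima of subanalytic functions are subanalytic. We call a set \emph{thin} if it is nonempty, closed, subanalytic and nowhere dense. The following facts are standard \cite{vdDM,YC}.
\begin{itemize}
\item[(S1)] A subanalytic function on $\R^d$ is analytic outside a thin set.
\item[(S2)] If a subanalytic function $g$ is continuous outside a thin set $Z$, then $|g|\le C\dist(\cdot,Z)^{-C}$ on each bounded set. A continuous subanalytic function on a compact set is H\"older continuous.
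\item[(S3)] Within a bounded set, the $\rho$-neighbourhood of a thin set has measure at most $C\rho$.
\end{itemize}
Apply these facts to $g$ and to $1/g$, the latter set to zero where $g=0$. We find that on a bounded set, for $0<\epsilon<1/2$,
\begin{equation}\label{eq:size}
g=0\quad\text{or}\quad\epsilon^C\le|g|\le\epsilon^{-C}\qquad\text{outside a set of measure at most }\epsilon .
\end{equation}

We need two deeper results. The first is the preparation theorem of Parusi\'nski and Lion--Rolin.

\begin{theorem}[\cite{Par,LR}]\label{thm:prep}
Let $g:\R^{d-1}\times\R\to\R$ be subanalytic. There is a finite cylindrical decomposition of $\R^d$ into subanalytic cells such that on each open cell $\{x\in B,\ \beta^-(x)<y<\beta^+(x)\}$, where $\beta^\pm$ may be infinite,
\begin{equation}\label{eq:prep}
g(x,y)=a(x)\,|y-\theta(x)|^{\kappa}\,U(\psi(x,y)),\qquad\psi_i(x,y)=b_i(x)\,|y-\theta(x)|^{\kappa_i}.
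\end{equation}
Here $a,b_i,\theta$ are subanalytic, the graph of $\theta$ does not meet the cell, the exponents are rational, and $\psi$ is bounded. The function $U$ is analytic and nowhere zero near the closure of the image of $\psi$.
\end{theorem}

After subdividing the cells, we may assume that $U$ is analytic and nowhere zero near a closed cube containing the image of $\psi$. Since $\psi$ is bounded, there is then a $c_0>0$ with the following property.
\begin{itemize}
\item[(P)] Multiply $a(x)$, $b_i(x)$ and $|y-\theta(x)|$ in \eqref{eq:prep} by complex numbers within $c_0$ of $1$. The result is holomorphic in these numbers and has modulus at most $2|g(x,y)|$.
\end{itemize}

The second result is Valette's theorem on regular systems of hypersurfaces. For a unit vector $\lambda$, the graph of $h:\lambda^\perp\to\R$ \emph{in direction $\lambda$} is $\{z+h(z)\lambda:z\in\lambda^\perp\}$.

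\begin{theorem}[\cite{Val05,Val23}]\label{thm:val}
Let $Z\subset\R^d$ be thin. There are sets $S_1,\dots,S_b$, $b\ge2$, whose union contains $Z$, and unit vectors $\lambda_1,\dots,\lambda_{b-1}$, such that:
\begin{itemize}
\item[(i)] for $l<b$, the sets $S_l$ and $S_{l+1}$ are the graphs in direction $\lambda_l$ of subanalytic Lipschitz functions $h_l\le h_l'$ on $\lambda_l^\perp$;
\item[(ii)] for $l<b-1$, the closed region below $S_{l+1}$ is the same for the directions $\lambda_l$ and $\lambda_{l+1}$.
\end{itemize}
\end{theorem}

Solutions of elliptic problems involve irrational powers and logarithms, so we work with a larger class.

\begin{definition}\label{def:sect}
A function $V:(0,\infty)^m\to\R$ is \emph{moderate} if, for some $r,C>0$, it extends holomorphically to $\{v:v_i\ne0,\ |\arg v_i|<r\}$ with $|V(v)|\le C\prod_i(|v_i|+|v_i|^{-1})^C$.

A function $f$ on an open set $\Omega$ is \emph{sectorial} if there are finitely many disjoint open subanalytic sets $O_j$ covering $\Omega$ up to a null set, subanalytic maps $v^j:O_j\to(0,\infty)^m$, and moderate functions $V_j$, such that $f=V_j\circ v^j$ almost everywhere on $O_j\cap\Omega$.
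\end{definition}

Every subanalytic function is sectorial: split according to its sign and take $V(v)=v$, $-v$ or $0$.

\section{Approximation of rational functions}\label{sec:rat}

In this section $\Omega$ is a bounded Lipschitz domain, and $k\in\N_0$, $\gamma\in(0,1)$ and $p\in[1,\infty]$ are fixed. We show that a rational approximation in measure, with no information about its poles, yields a network approximation in $W^{k,p}(\Omega)$.

\subsection{Polynomials and division}

The first hidden layer will compute polynomials. The next lemma is a variant of the finite difference constructions in \cite{Mha,DLM}.

\begin{lemma}\label{lem:poly}
Let $n\ge2$ and $0<\theta<1/2$. There are $\binom{n+d}d$ tanh neurons such that every polynomial $P$ of degree at most $n$ is within $\theta\norm P_*$, in $W^{k,\infty}(\Omega)$, of an affine combination of them. All weights are at most $(1+\norm P_*)(C^n/\theta)^{Cn}$.
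\end{lemma}

\begin{proof}
For $0<h\le1/n$, substitute $(e^{hx_i}-1)/h$ for each $x_i$. This changes $P$ by at most $C^nh\norm P_*$ in $W^{k,\infty}(\Omega)$. The result is $\sum_{|\alpha|\le n}c_\alpha e^{h\alpha\cdot x}$ with $\sum|c_\alpha|\le(2/h)^n\norm P_*$. For $z=h\alpha\cdot x$ and $B\ge1$, the function
\[
\frac B2\Big(1+\sigma\Big(\frac{z-\log B}2\Big)\Big)=\frac{e^z}{1+e^z/B}
\]
is within $C/B$ of $e^z$ in $W^{k,\infty}(\Omega)$. Take $h=\theta C^{-n}$ and $B=C(2/h)^n/\theta$.
\end{proof}

The second hidden layer will divide. We apply the trapezoidal rule to $1/Q=\int_0^\infty\sigma'(aQ)\,da$ on a logarithmic scale, as is done for exponential sums in \cite{BM}.

\begin{lemma}\label{lem:div}
Let $T\ge1$ and $0<\theta<1/2$. There are $h\in(0,1]$ and at most $C(T+\log\frac1\theta)\log\frac1\theta$ numbers $a_j\in(0,e^T\theta^{-C}]$ such that
\[
\rho(u)=h\sum_ja_je^u\sigma'(a_je^u)-1\qquad\text{satisfies}\qquad\norm\rho_{W^{k,\infty}(-T,T)}\le\theta .
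\]
\end{lemma}

\begin{proof}
The function $\varphi(u)=e^u\sigma'(e^u)$ has integral $1$. It is holomorphic for $|\operatorname{Im}u|\le1$, where $|\varphi(u)|\le Ce^{-|\operatorname{Re}u|}$. Its Fourier transform at $\xi$ is therefore $O(e^{-|\xi|})$. By Poisson summation, $h\sum_{j\in\mathbb Z}\varphi(u+jh)$ is within $Ch^{-k}e^{-2\pi/h}$ of $1$ in $W^{k,\infty}(\R)$. On $(-T,T)$, the terms with $|jh|>T+T'$ contribute at most $Ce^{-T'}$ to this norm. Take $1/h=T'=C\log(1/\theta)$ and $a_j=e^{jh}$.
\end{proof}

\subsection{From approximation in measure to Sobolev norms}

We remove the poles of $P/Q$ by moving least squares \cite{LSa}, with $Q^2$ as the weight. This choice of weight keeps the result rational and of comparable degree.

\begin{lemma}\label{lem:mls}
There are $C,\delta_0>0$ with the following property. Let $\norm f_{W^{k+\gamma,p}(\Omega)}\le1$, $n\ge2$, $0<\delta\le\delta_0$ and $\eta\le n^{-C}\delta^d$. Suppose that $f\approx_\eta R$ on $\Omega$, where $R$ is rational of degree at most $n$. Then there are polynomials $\widetilde P,\widetilde Q$ of degree at most $Cn$ such that
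\begin{equation}\label{eq:mls}
\norm{f-\widetilde P/\widetilde Q}_{W^{k,p}(\Omega)}\le n^C(\eta\delta^{-k}+\delta^\gamma).
\end{equation}
Moreover $\norm{\widetilde P}_*,\norm{\widetilde Q}_*\le(n/\delta)^{Cn}$, and on $\Omega$
\begin{equation}\label{eq:mls2}
\widetilde Q\ge(n/\delta)^{-Cn},\qquad|D^\alpha\log\widetilde Q|\le(n/\delta)^C\quad(1\le|\alpha|\le k).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.} Write $R=P/Q$ with $\norm Q_*=1$. Take the polynomial vector field $\nu$ and the number $\delta_0\le1/2$ from Lemma \ref{lem:cone}. For a function $E$, put
\[
E_x(t)=E(x+\delta\nu(x)+\delta t),\qquad t\in I .
\]
Let $w(t)$ be the vector of all monomials of degree at most $k$. For polynomials $E$, define
\[
G(x)=\int_IQ_x^2\,ww^T\,dt,\qquad\mathcal ME(x)=w(-\nu(x))^TG(x)^{-1}\int_IE_xQ_x\,w\,dt .
\]
By Cramer's rule, $\mathcal MP=\widetilde P/\widetilde Q$ with $\widetilde Q=\det G$, and both polynomials have degree at most $Cn$. If $\deg T\le k$, then $T_x$ is a linear combination of the entries of $w$. Hence
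\begin{equation}\label{eq:repro}
\mathcal M(TQ)(x)=T_x(-\nu(x))=T(x).
\end{equation}

\textbf{Step 2: stability.} For $x\in\Omega$ let $M(x)=\norm{Q_x}_{L^\infty(I)}$. By \eqref{eq:markov}, $M(x)\ge(\delta/C)^n$. By \eqref{eq:subcube}, $|Q_x|\ge M(x)/2$ on a cube of side $1/(4dn^2)$. Norm equivalence for polynomials of degree at most $k$ then shows that the least eigenvalue of $G(x)$ is at least $n^{-C}M(x)^2$.

Let $\deg E\le n+k$ and $|\alpha|\le k$. The chain rule and \eqref{eq:markov} give $|D_x^\alpha E_x(t)|\le n^C\delta^{-|\alpha|}\norm{E_x}_{L^\infty(I)}$. Consequently
\[
|D^\alpha G|\le n^C\delta^{-|\alpha|}M^2,\qquad|D^\alpha G^{-1}|\le n^C\delta^{-|\alpha|}M^{-2}.
\]
Since $\partial_i\log\det G=\operatorname{tr}(G^{-1}\partial_iG)$, we obtain \eqref{eq:mls2}. We also obtain
\begin{equation}\label{eq:stab}
|D^\alpha\mathcal ME(x)|\le n^C\delta^{-k}\,\norm{E_x}_{L^\infty(I)}/M(x).
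\end{equation}

\textbf{Step 3: removing the exceptional set.} Fix $x\in\Omega$ and a polynomial $T$ of degree at most $k$, and let $E=P-TQ$. By \eqref{eq:subcube}, $|E_x|\ge\frac12\norm{E_x}_{L^\infty(I)}$ on a cube $I'\subset I$ of volume at least $n^{-C}$. The set of $t$ with $|f_x-R_x|>\eta$ has measure at most $\eta\delta^{-d}$. By the assumption on $\eta$, this is at most half the volume of $I'$. Elsewhere $|E_x|\le M(x)(\eta+|f_x-T_x|)$. Averaging over the remaining part of $I'$ gives
\begin{equation}\label{eq:exc}
\norm{E_x}_{L^\infty(I)}\le n^CM(x)\Big(\eta+\int_I|f_x-T_x|\,dt\Big).
\end{equation}
For $T=0$ the integral is at most $C\delta^{-d}$, so \eqref{eq:markov} yields $\norm P_*\le(n/\delta)^{Cn}$. The bounds on $\norm{\widetilde P}_*$ and $\norm{\widetilde Q}_*$ follow because $\norm\cdot_*$ is submultiplicative.

\textbf{Step 4: the error.} Now let $T$ be the Taylor polynomial of $f$ of order $k$ at $x$, and let $e(x)$ be the integral in \eqref{eq:exc}. By \eqref{eq:repro}, \eqref{eq:stab} and \eqref{eq:exc},
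\[
|D^\alpha(\mathcal MP-f)(x)|\le n^C\delta^{-k}(\eta+e(x)),\qquad|\alpha|\le k .
\]
It remains to show that $\norm e_{L^p(\Omega)}\le C\delta^{k+\gamma}$. For $p=\infty$ this is Taylor's theorem, since the segments from $x$ to $x+\delta(\nu(x)+t)$ lie in $\Omega$. For $p<\infty$, each derivative $g$ of $f$ of order $k$ satisfies, for $0<h\le\delta$,
\[
\int_\Omega\int_I|g(x+h(\nu(x)+t))-g(x)|^p\,dt\,dx\le h^{-d}\iint_{\substack{x,y\in\Omega\\|x-y|\le Ch}}|g(y)-g(x)|^p\,dy\,dx\le Ch^{\gamma p}.
\]
The integral form of the Taylor remainder and Minkowski's inequality give the claim for smooth $f$. The general case follows by density.
\end{proof}

\begin{proposition}\label{prop:engine}
There are $C_0,C>0$ with the following property. Let $\norm f_{W^{k+\gamma,p}(\Omega)}\le1$, $n\ge2$, $0<\epsilon<1/2$ and $\eta=(\epsilon/n)^{C_0}$. Suppose that $f\approx_\eta R$ on $\Omega$ for a rational function $R$ of degree at most $n$. Then there is a tanh network $\widehat f$ with two hidden layers, of widths at most $Cn^d$ and $Cn\log^2(n/\epsilon)$, such that
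\[
\norm{f-\widehat f}_{W^{k,p}(\Omega)}\le\epsilon .
\]
Its weights are at most $(n/\epsilon)^{Cn^2}$.
\end{proposition}

\begin{proof}
Put $\Theta=n/\epsilon$ and $\delta=\Theta^{-C_1}$. Choose first $C_1$ and then $C_0$ so large that Lemma \ref{lem:mls} applies and the right side of \eqref{eq:mls} is at most $\epsilon/4$. Write $P,Q$ for the polynomials that it provides.

On $\Omega$ we have $|\log Q|<T:=Cn\log\Theta$. Apply Lemma \ref{lem:div} with this $T$ and $\theta=\Theta^{-C_2}$. It gives at most $Cn\log^2\Theta$ numbers $a_j\le\Theta^{Cn}$ with
\[
h\sum_ja_jP\,\sigma'(a_jQ)-\frac PQ=\frac PQ\,\rho(\log Q).
\]
We have $\norm{P/Q}_{W^{k,p}}\le C$, and $\norm{\rho(\log Q)}_{W^{k,\infty}}\le\Theta^C\theta$ by \eqref{eq:mls2}. For large $C_2$ the right side therefore has $W^{k,p}$ norm at most $\epsilon/4$.

Next, replace the sum by
\begin{equation}\label{eq:net}
\frac h\tau\sum_ja_j\big[\sigma(a_jQ+\tau P)-\sigma(a_jQ)\big],\qquad0<\tau<1 .
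\end{equation}
All derivatives of $\sigma$ are bounded, and $P,Q$ have $W^{k,\infty}$ norm at most $\Theta^{Cn}$. Taylor's formula in $\tau$ thus bounds the change by $\tau\Theta^{Cn}$ in $W^{k,\infty}$. For $\tau=\Theta^{-C_3n}$ with $C_3$ large, this costs at most $\epsilon/4$.

Finally, replace $P$ and $Q$ in \eqref{eq:net} by the approximations from Lemma \ref{lem:poly}, with accuracy $\Theta^{-C_4n}$. For large $C_4$ this again costs at most $\epsilon/4$. The two approximations share $Cn^d$ neurons, and their weights are at most $\Theta^{Cn^2}$. The arguments of $\sigma$ in \eqref{eq:net} are now affine functions of these neurons, so the result is a network with two hidden layers.
\end{proof}

\subsection{Rational approximation in measure}

We now produce the rational functions needed in Proposition \ref{prop:engine}. The first step combines Newman's products \cite{New} with the Hermite integral formula, as in \cite{GT,BHH}.

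\begin{lemma}\label{lem:newman}
Let $V$ be moderate and $0<\delta<1/2$. There is a real rational function of degree at most $C\log^2(1/\delta)$ that is within $\delta$ of $V$ on $[\delta,1/\delta]^m$.
\end{lemma}

\begin{proof}
Choose $\kappa\in\N$ with $\pi/(2\kappa)<r$, where $r$ is as in Definition \ref{def:sect}. Put $J=\lceil\kappa\log(1/\delta)\rceil$ and, for $\mu\in\N$,
\[
b(z)=\prod_{|j|\le J}\Big(\frac{z^\kappa-e^j}{z^\kappa+e^j}\Big)^\mu .
\]
On $[\delta,1/\delta]$ all the fractions have modulus at most $1$, and one has modulus at most $\tanh\frac14$. So $|b|\le4^{-\mu}$ there.

Let $\Gamma$ be the boundary of $\{1/\rho<|z|<\rho,\ |\arg z|<\pi/(2\kappa)\}$, where $\rho=C\mu e^J$ with $C$ large. Then $|b|=1$ on its straight parts and $|b|\ge1/2$ on its arcs. The function
\[
\widetilde V(v)=\frac1{(2\pi\mathrm i)^m}\int_{\Gamma^m}V(z)\prod_{i=1}^m\frac{1-b(v_i)/b(z_i)}{z_i-v_i}\,dz
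\]
is rational of degree at most $m\deg b$, because the denominator of the integrand, as a function of $v$, does not depend on $z$. Comparison with Cauchy's formula gives $|V-\widetilde V|\le(\rho/\delta)^C4^{-\mu}$ on $[\delta,1/\delta]^m$. Choose $\mu=\lceil C\log(1/\delta)\rceil$ and take the real part.
\end{proof}

Let $\mathcal R_a$ be the class of functions $f$, defined almost everywhere on $\R^d$, with the following property. For every cube $K$ there is a $C$ such that, for every $0<\epsilon<1/2$, some rational $R$ of degree at most $C\log^a(1/\epsilon)$ satisfies $f\approx_\epsilon R$ on $K$, and $|f|\le\epsilon^{-C}$ outside a subset of $K$ of measure at most $\epsilon$.

\begin{lemma}\label{lem:measure}
Subanalytic functions on $\R^d$ belong to $\mathcal R_{3d}$. Every sectorial function is the restriction of a function in $\mathcal R_{3d+2}$.
\end{lemma}

\begin{proof}
We use three closure properties.
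\begin{itemize}
\item[(a)] $\mathcal R_a$ is an algebra containing the polynomials.
\item[(b)] If $v_1,\dots,v_m\in\mathcal R_a$ are subanalytic and positive almost everywhere, and $V$ is moderate, then $V(v)\in\mathcal R_{a+2}$.
\item[(c)] If $\psi\in\mathcal R_a^m$ takes values in a closed cube near which $U$ is analytic, then $U(\psi)\in\mathcal R_{a+1}$.
\end{itemize}
In each case, outside a set of measure $\epsilon$, the outer operation amplifies small errors by at most $\epsilon^{-C}$. It therefore suffices to approximate its arguments to accuracy $\epsilon^{C'}$ for a large $C'$. For (b), the values of $v$ lie in $[\epsilon^C,\epsilon^{-C}]^m$ by \eqref{eq:size}, Cauchy's estimate bounds $\nabla V$, and we compose with the function from Lemma \ref{lem:newman}. For (c), we compose with a truncated Chebyshev expansion of degree $C\log(1/\epsilon)$ on a slightly larger cube.

We prove the first claim by induction on $d$, the case $d=0$ being trivial. Apply Theorem \ref{thm:prep}, and extend all functions of $x$ by zero. They belong to $\mathcal R_{3d-3}$. For any such function $\theta$, property (b) with $v=(y-\theta)^2$ shows that all powers of $|y-\theta|$ belong to $\mathcal R_{3d-1}$. So does $\operatorname{sgn}(y-\theta)=(y-\theta)|y-\theta|^{-1}$. Hence the indicator $\chi$ of an open cell and the functions $\psi_i$ in \eqref{eq:prep} belong to $\mathcal R_{3d-1}$. Apply (c) to $\chi\psi+(1-\chi)\psi^0$, where $\psi^0$ is a fixed point of the cube, and sum \eqref{eq:prep}, multiplied by $\chi$, over the open cells.

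For the second claim, extend the components of each $v^j$ by $1$ and apply (a) and (b) to $\sum_j1_{O_j}V_j(v^j)$.
\end{proof}

\section{Construction of analytic bi-Lipschitz flows}\label{sec:flow}

On a half-space, tangential regularity of solutions comes from translations along the boundary. On a cone, dilations play the same role. In this section we construct a substitute for these groups for an arbitrary subanalytic geometry.

\begin{theorem}\label{thm:flow}
Let $\mathcal G$ be a finite family of subanalytic functions on $\R^d$. There are subanalytic bi-Lipschitz homeomorphisms $\Phi_t$ of $\R^d$, $t\in\R^d$, with $\Phi_{s+t}=\Phi_s\circ\Phi_t$, finitely many disjoint open subanalytic sets $O_j$ with dense union $O$, and constants $r,C>0$, such that the following hold.
\begin{itemize}
\item[(i)] Each $O_j$ is invariant. There is a subanalytic, real analytic diffeomorphism $v^j:O_j\to(0,\infty)^d$ with $v_i^j\circ\Phi_t=e^{t_i}v_i^j$ for $i=1,\dots,d$.
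\item[(ii)] For $\xi\in O$ and $g\in\mathcal G$, the function $t\mapsto g(\Phi_t\xi)$ extends to $\D_r^d$ with bound $C|g(\xi)|$.
\item[(iii)] For $\xi\in O$, the Jacobian matrix $t\mapsto D\Phi_t(\xi)$ extends to $\D_r^d$ with bound $C$.
\end{itemize}
\end{theorem}

The point is that $r$ and $C$ do not depend on $\xi$. We record some consequences of (i) and (ii). Every $g\in\mathcal G$ is analytic on $O$. By the Schwarz lemma, its extension satisfies
\begin{equation}\label{eq:schwarz}
|g(\Phi_t\xi)-g(\xi)|\le C|t|\,|g(\xi)|,\qquad t\in\D_r^d .
\end{equation}
If $g\in\mathcal G$ is continuous, then for small real $t$ the inequality $|g\circ\Phi_t|\le C|g|$ holds on all of $\R^d$, by density. The zero set of $g$ is then invariant under the whole group.

We first prove an isotropic estimate.

\begin{lemma}\label{lem:iso}
For a subanalytic $g:\R^d\to\R$ there are a thin set $Z$ and constants $c,C>0$ with the following property. For every $\xi\notin Z$, the function $g$ extends to the complex ball of radius $c\dist(\xi,Z)$ about $\xi$, with bound $C|g(\xi)|$.
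\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:prep} with each of the $d$ coordinates in the role of $y$. Let $Z$ be a thin set containing the boundaries of all open cells and the graphs of all functions $\theta$ that occur. By (P), at every $\xi'\notin Z$ and in each coordinate separately, $g$ extends to a disc of radius $c\dist(\xi',Z)$ with bound $2|g(\xi')|$.

Consider a cube centred at $\xi$ whose side is a small fixed multiple of $\dist(\xi,Z)$. Changing one coordinate at a time shows that $|g|\le2^d|g(\xi)|$ on this cube. After rescaling, Lemma \ref{lem:cross}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
We use induction on $d$. The case $d=0$ is trivial. Let $Z$ be the union of the sets that Lemma \ref{lem:iso} provides for the members of $\mathcal G$.

\textbf{Step 1: straightening the singular set.} This step follows \cite{Val05}. Apply Theorem \ref{thm:val} to $Z$, and let $\pi_l$ be the orthogonal projection onto $\lambda_l^\perp$. Let $\Gamma_1:\R^{d-1}\to S_1$ be the graph parametrization and set $\zeta_1=0$. For $1\le l<b$ define
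\[
\eta_l=(h_l'-h_l)\circ\pi_l\circ\Gamma_l\ge0,\qquad\Gamma_{l+1}=\Gamma_l+\eta_l\lambda_l,\qquad\zeta_{l+1}=\zeta_l+\eta_l .
\]
Each $\Gamma_l:\R^{d-1}\to S_l$ is bi-Lipschitz, and each $\zeta_l$ is Lipschitz. The graphs of the $\zeta_l$ cut $\R^{d-1}\times\R$ into the open layers
\[
L_0=\{y<\zeta_1(x)\},\qquad L_l=\{\zeta_l(x)<y<\zeta_{l+1}(x)\},\qquad L_b=\{y>\zeta_b(x)\}.
\]
The closed layers are defined by the corresponding weak inequalities.

Put $\lambda_0=\lambda_1$, $\lambda_b=\lambda_{b-1}$, $\gamma_l=\Gamma_l-\zeta_l\lambda_l$ for $l\ge1$, and $\gamma_0=\gamma_1$. On the $l$-th closed layer define
\begin{equation}\label{eq:Lambda}
\Lambda(x,y)=\gamma_l(x)+y\lambda_l .
\end{equation}
These definitions agree on overlaps. For $0<l<b$, the map $\Lambda$ sends the $l$-th layer onto the region between $S_l$ and $S_{l+1}$. It sends the outer layers onto the regions below $S_1$ and above $S_b$. By Theorem \ref{thm:val}(ii), $\Lambda$ is therefore a bijection of $\R^d$. Each formula \eqref{eq:Lambda} is bi-Lipschitz. A map that is Lipschitz on each of finitely many closed subanalytic sets covering $\R^d$ is Lipschitz, so $\Lambda$ is bi-Lipschitz. The set $\Lambda^{-1}(Z)$ lies in the union of the graphs of the $\zeta_l$.

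\textbf{Step 2: analyticity in the vertical direction.} Parametrize the fibres of the layers by $v\in(0,\infty)$, through
\[
Y_0=\zeta_1(x)-v,\qquad Y_l=\zeta_l(x)+\eta_l(x)\frac v{1+v}\quad(0<l<b),\qquad Y_b=\zeta_b(x)+v .
\]
For $g\in\mathcal G$ and $0\le l\le b$, consider the subanalytic function $F(x,v)=g(\Lambda(x,Y_l(x,v)))$. We claim that there is a $c_1\in(0,1/2)$ such that, for all $x$ and all $v>0$,
\begin{equation}\label{eq:vert}
F(x,\cdot)\text{ extends to the disc of radius $c_1v$ about $v$, with bound }C|F(x,v)|.
\end{equation}
If $0<l<b$ and $\eta_l(x)=0$, then $F(x,\cdot)$ is constant. Otherwise let $\Delta>0$ be the vertical distance from $(x,Y_l(x,v))$ to the nearest graph. The graphs are Lipschitz and $\Lambda$ is bi-Lipschitz, so the image of this point has distance at least $c\Delta$ from $Z$. For complex $|z|<c_1v$, direct calculation gives $|Y_l(x,v+z)-Y_l(x,v)|\le2c_1\Delta$. Since \eqref{eq:Lambda} is affine in $y$, Lemma \ref{lem:iso} proves \eqref{eq:vert} for small $c_1$.

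\textbf{Step 3: definition of the group.} Extend each of the finitely many functions $F$ by zero to $\R^d$, and apply Theorem \ref{thm:prep} to it. Let $\mathcal G'$ be the family of functions on $\R^{d-1}$ consisting of:
\begin{itemize}
\item the functions $\eta_l,\zeta_l$, the components of $\gamma_l$, and the first partial derivatives of all these, set to zero where they do not exist;
\item the indicators of all base cells in the preparations of the functions $F$;
\item all functions $a,b_i,\theta$ and all finite $\beta^\pm$ in these preparations, extended by zero.
\end{itemize}
The induction hypothesis for $\mathcal G'$ gives a group $\phi_{t'}$, $t'\in\R^{d-1}$, and open orbits $O_j'$ with dense union $O'$. Since $\eta_l$ is continuous, its zero set is invariant under $\phi$.

For $t=(t',t_d)$, define $\Psi_t$ by
\[
\Psi_t(x,Y_l(x,v))=\big(\phi_{t'}x,\,Y_l(\phi_{t'}x,e^{t_d}v)\big),\qquad
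\Psi_t(x,\zeta_l(x))=\big(\phi_{t'}x,\,\zeta_l(\phi_{t'}x)\big).
\]
The invariance of the zero sets makes this consistent. The maps $\Psi_t$ are subanalytic and form a group. Set $\Phi_t=\Lambda\circ\Psi_t\circ\Lambda^{-1}$.

Let the $O_j$ be the nonempty sets of the form $\Lambda(L_l\cap(O_i'\times\R))$. As coordinates on such a set, take those of $O_i'$ together with $v$. On $O_i'$ the functions $\zeta_l,\gamma_l$ are analytic, and $\eta_l$ is either positive or identically zero. Since $\Lambda$ is bi-Lipschitz, its Jacobian is invertible there. This proves (i).

\textbf{Step 4: the Jacobian.} For $0<l<b$, put
\[
\tau=\frac{y-\zeta_l(x)}{\eta_l(x)}\in(0,1),\qquad m_t(\tau)=\frac{e^{t_d}\tau}{1-\tau+e^{t_d}\tau}.
\]
On $L_l$, the last component of $\Psi_t$ is $\zeta_l(\phi_{t'}x)+\eta_l(\phi_{t'}x)\,m_t(\tau)$. For $x\in O'$, its differential is
\begin{equation}\label{eq:jac}
\big(D\zeta_l+m_t(\tau)D\eta_l\big)(\phi_{t'}x)\,D\phi_{t'}(x)\,dx
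+\frac{\eta_l(\phi_{t'}x)}{\eta_l(x)}\,m_t'(\tau)\,\big(dy-d\zeta_l-\tau\,d\eta_l\big).
\end{equation}
The derivatives of $\zeta_l$ and $\eta_l$ are bounded. By the induction hypothesis, every factor in \eqref{eq:jac} extends to a fixed polydisc in $t$ with a uniform bound. For the quotient $\eta_l(\phi_{t'}x)/\eta_l(x)$ this uses the relative bound in (ii). On the outer layers the last component is $\zeta(\phi_{t'}x)+e^{t_d}(y-\zeta(x))$, with $\zeta=\zeta_1$ or $\zeta_b$, and the same conclusion holds.

The matrix $D\Lambda(\Psi_t(x,y))=(D\gamma_l(\phi_{t'}x),\lambda_l)$ also extends with a uniform bound. The matrix $D\Lambda(x,y)^{-1}$ is bounded and independent of $t$. The chain rule now gives (iii).

For real $t$, the map $\Psi_t$ is continuous on each closed layer. At points where $\eta_l(x)=0$, this follows from $0\le m_t\le1$ and $\eta_l(\phi_{t'}x)=0$. Thus $\Psi_t$ is continuous and subanalytic, and for small $t$ its derivative is bounded outside a thin set. Almost every segment meets that set in finitely many points, so $\Psi_t$ is Lipschitz. By the group law, all $\Psi_t$ and $\Phi_t$ are bi-Lipschitz.

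\textbf{Step 5: analyticity in all directions.} Fix one of the functions $F$, a point $x\in O'$ and $v_0>0$. To prove (ii), we must extend $(t',v)\mapsto F(\phi_{t'}x,v)$ to a set $\{|t'|<c,\ |v-v_0|<cv_0\}$ with bound $C|F(x,v_0)|$. The difficulty is that $v_0$ may be close to a cell boundary in the preparation of $F$. We first treat values of $v$ away from these boundaries.

The indicator of the base cell containing $x$ is analytic along the orbit of $x$. Hence this cell contains the orbit, and is open. Consider the values $\beta(x)$, where $\beta$ runs through the finite cell boundaries and the functions $\theta$ over this base cell. Their number is bounded independently of $x$. So the interval $[v_0,v_0+c_1v_0/4]$ contains an interval $J$ of length $cv_0$ at distance at least $cv_0$ from all of them. For $v\in J$ we then have $|\beta(x)|\le C|v-\beta(x)|$, and \eqref{eq:schwarz} gives
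\[
|\beta(\phi_{t'}x)-\beta(x)|\le C|t'|\,|v-\beta(x)|.
\]
For small real $t'$, the point $(\phi_{t'}x,v)$ therefore stays in one cell. For small complex $t'$, each of $a$, $b_i$ and $v-\theta$ changes by a holomorphic factor $1+O(|t'|)$. By (P) and \eqref{eq:vert}, there is an $r_1>0$, independent of $x$ and $v_0$, such that for $v\in J$
\begin{equation}\label{eq:hor}
t'\mapsto F(\phi_{t'}x,v)\text{ extends to }\D_{2r_1}^{d-1}\text{ with bound }2|F(x,v)|\le C|F(x,v_0)|.
\end{equation}

Now fix $v_1\in J$, and let $t'\in[-r_1,r_1]^{d-1}$ be real. Apply \eqref{eq:vert} at $(\phi_{t'}x,v_1)$ and use \eqref{eq:hor}. We find that $F(\phi_{t'}x,\cdot)$ extends to $\{|v-v_0|<c_1v_0/2\}$ with bound $C|F(x,v_0)|$. In the variables $t'/r_1$ and $2(v-v_0)/(c_1v_0)$, this statement and \eqref{eq:hor} are the hypotheses of Lemma \ref{lem:cross}(b). That lemma gives the required extension. Substituting $v=e^{t_d}v_0$ proves (ii).
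\end{proof}

\section{Main results}\label{sec:main}

\subsection{Approximation of subanalytic and sectorial functions}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $k\in\N_0$, and let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $f$ be sectorial on $\Omega$, for instance subanalytic. Assume one of the following:
\begin{itemize}
\item[(a)] $1\le p<\infty$ and $f\in W^{k,q}(\Omega)$ for some $q>p$;
\item[(b)] $p=\infty$ and $f\in C^{k,\gamma}(\overline\Omega)$ for some $\gamma\in(0,1)$.
\end{itemize}
Then there are $c,C>0$ such that, for every $N\in\N$, some tanh network $\widehat f^N$ with two hidden layers of width at most $N$ satisfies
\[
\norm{f-\widehat f^N}_{W^{k,p}(\Omega)}\le C\exp\big(-cN^{1/(4d^2)}\big).
\]
The weights of $\widehat f^N$ are at most $\exp(CN^2)$.
\end{theorem}

\begin{proof}
In both cases $f\in W^{k+\gamma,p}(\Omega)$ for some $\gamma\in(0,1)$. In case (a) this is Lemma \ref{lem:frac}. We may normalize $f$ to have norm at most $1$ in that space.

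Let $\epsilon>0$ be small and put $\ell=\log(1/\epsilon)$. By Lemma \ref{lem:measure}, $f\approx_\eta R$ with $\eta=\epsilon^{2C_0}$ and $\deg R\le n:=\lceil C\ell^{3d+2}\rceil$. For small $\epsilon$ we have $n\le1/\epsilon$, so $\eta\le(\epsilon/n)^{C_0}$. Proposition \ref{prop:engine} gives a network with error at most $\epsilon$, with widths at most $C\ell^{3d^2+2d}$ and $C\ell^{3d+4}$, and with weights at most $\exp(C\ell^{6d+5})$.

For $d\ge2$, both widths are at most $C\ell^{4d^2}$, and $6d+5\le8d^2$. For large $N$, take $\ell=cN^{1/(4d^2)}$. For the remaining values of $N$, take $\widehat f^N=0$.
\end{proof}

By (S2), the theorem applies in the supremum norm to every continuous subanalytic function on a closed cube. It applies in $L^p$, $p<\infty$, to every bounded one.

\subsection{Approximation of solutions of elliptic problems}

Let $\Omega\subset\R^d$ be bounded, open and subanalytic. Let $H$ be $H^1_0(\Omega)^m$ for Dirichlet conditions, or $H^1(\Omega)^m$ for Neumann conditions. Write $\mathcal Ju=(u,\nabla u)$. We consider the problem of finding $u\in H$ with
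\begin{equation}\label{eq:pde}
\int_\Omega\mathbb A\,\mathcal Ju\cdot\mathcal Jw\,dx=\int_\Omega F\cdot\mathcal Jw\,dx\qquad\text{for all }w\in H .
\end{equation}
The matrix $\mathbb A$ and the vector $F$ have bounded subanalytic entries, which may be discontinuous. We call the problem \emph{well posed} if the left side defines an invertible operator $H\to H^*$. Examples are diffusion with Dirichlet conditions, clamped linear elasticity, and the Helmholtz equation away from resonance.

\begin{theorem}[Weighted analytic regularity]\label{thm:reg}
Let $\Omega$ be any bounded open subanalytic set. Let $u$ solve a well-posed problem \eqref{eq:pde} with bounded subanalytic $\mathbb A$ and $F$. Then there are finitely many disjoint open subanalytic sets $O_j\subset\Omega$, covering $\Omega$ up to a null set, and subanalytic, real analytic diffeomorphisms $v^j:O_j\to(0,\infty)^d$, with the following property. If $\mathcal Z_i$ is the vector field that equals $v_i\,\partial/\partial v_i$ in the coordinates of each $O_j$, then $\mathcal Z^\alpha u\in H$ and
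\begin{equation}\label{eq:reg}
\norm{\mathcal Z^\alpha u}_{H^1(\Omega)}\le C^{|\alpha|+1}\alpha!\qquad\text{for all }\alpha\in\N_0^d .
\end{equation}
Moreover, every component of $u$ is sectorial.
\end{theorem}

\begin{proof}
\textbf{Step 1: transporting the problem.} Apply Theorem \ref{thm:flow} to the entries of $\mathbb A$ and $F$, extended by zero, and to $\dist(\cdot,\R^d\setminus\Omega)$. The last function is continuous, so $\Omega$ is invariant. Each open orbit therefore lies inside or outside $\Omega$, and we keep those inside. Since $\Phi_t$ is bi-Lipschitz, the map $w\mapsto w\circ\Phi_t$ is an automorphism of $H$.

By (iii), we may shrink $r$ so that $D\Phi_t$ is within $1/2$ of the identity in operator norm for $t\in\D_r^d$. We have $\mathcal J(w\circ\Phi_t)=T_t\,(\mathcal Jw)\circ\Phi_t$, where $T_t$ is block diagonal, with blocks equal to the identity or to $D\Phi_t^T$. For small real $t$, a change of variables shows that $u_t=u\circ\Phi_t$ solves \eqref{eq:pde} with the data
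\[
\mathbb A_t=\det(D\Phi_t)\,T_t^{-T}(\mathbb A\circ\Phi_t)\,T_t^{-1},\qquad
F_t=\det(D\Phi_t)\,T_t^{-T}(F\circ\Phi_t).
\]

\textbf{Step 2: holomorphic dependence.} By (ii) and (iii), at almost every point of $\Omega$ these data extend to $t\in\D_r^d$ with a common bound. By Cauchy's estimates, their Taylor series converge in $L^\infty(\Omega)$. The operators defined by $\mathbb A_t$ on the complexification of $H$ thus depend holomorphically on $t$. They are invertible at $t=0$, and hence near $t=0$, with a holomorphic inverse. For small real $t$ it follows that
\begin{equation}\label{eq:series}
u_t=\sum_\alpha u_\alpha t^\alpha\quad\text{in }H,\qquad\norm{u_\alpha}_{H^1(\Omega)}\le C^{|\alpha|+1}.
\end{equation}

\textbf{Step 3: logarithmic coordinates.} On $O_j$ use the coordinates $s_i=\log v_i^j$, and write $u=U(s)$, $s\in\R^d$. By (i), $u_t$ corresponds to $U(s+t)$. Testing \eqref{eq:series} against smooth functions of compact support shows that $\alpha!\,u_\alpha$ corresponds to $\partial^\alpha U$. Thus $\mathcal Z^\alpha u=\alpha!\,u_\alpha$, which proves \eqref{eq:reg}.

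Lebesgue measure on $O_j$ becomes $\mu(s)\,ds$, where $\mu(s+t)=|\det D\Phi_t|\,\mu(s)$. For small real $t$ the determinant is at least $2^{-d}$, so $\mu(s)\ge ce^{-C|s|}$. On the unit cube centred at $s$, the $L^2$ norm of $\partial^\alpha U$ is therefore at most $C^{|\alpha|+1}\alpha!\,e^{C|s|}$. By the Sobolev embedding theorem the same bound holds pointwise, with a larger $C$. Hence $U$ extends holomorphically to a tube $\{|\operatorname{Im}s_i|<c\}$, where $|U(s)|\le Ce^{C|s|}$. This says that the components of $V(v)=U(\log v)$ are moderate.
\end{proof}

\begin{theorem}\label{thm:pde}
Let $d\ge2$, and let $\Omega\subset\R^d$ be a bounded subanalytic Lipschitz domain. Let $u$ solve a well-posed problem \eqref{eq:pde} with bounded subanalytic $\mathbb A$ and $F$. Then there are $c,C>0$ and tanh networks $\widehat u^N$, with two hidden layers of width at most $N$, such that
\begin{equation}\label{eq:pderate}
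\norm{u-\widehat u^N}_{H^1(\Omega)}\le C\exp\big(-cN^{1/(4d^2)}\big).
\end{equation}
The same rate is attained in $L^\infty(\Omega)$ if $u$ is H\"older continuous on $\overline\Omega$.

For Dirichlet conditions on an arbitrary bounded open subanalytic set, the rate is attained in $L^2(\Omega)$. It is attained in $H^1(\Omega)$ if in addition $\nabla u\in L^q(\Omega)$ for some $q>2$.
\end{theorem}

\begin{proof}
Let $H_q$ be $W_0^{1,q}(\Omega)^m$ or $W^{1,q}(\Omega)^m$, according to the boundary condition. On a Lipschitz domain, the spaces $H_q$ and $(H_{q'})^*$, where $1<q<\infty$ and $1/q+1/q'=1$, form complex interpolation scales. The operator in \eqref{eq:pde} is bounded between them. Shneiberg's theorem \cite{Shn} states that such an operator is invertible for an open set of exponents. It is therefore invertible for some $q>2$. Since $F$ is bounded, uniqueness in $H$ gives $u\in H_q$.

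By Theorem \ref{thm:reg}, the components of $u$ are sectorial. Apply Theorem \ref{thm:main}(a) with $k=1$ and $p=2$ to each component, and place the networks in parallel. This proves \eqref{eq:pderate}. The claim in $L^\infty$ follows from Theorem \ref{thm:main}(b).

For Dirichlet conditions on a general $\Omega$, extend $u$ by zero to a cube. The extension is sectorial and lies in $H^1$, and hence in $L^q$ for some $q>2$. Under the additional assumption it lies in $W^{1,q}$. Apply Theorem \ref{thm:main}(a) on the cube.
\end{proof}

\subsection{The role of depth}

The next theorem shows that, in fixed dimension, further layers give at most a polynomial gain.

\begin{theorem}\label{thm:collapse}
Let $d\ge2$ and $L\in\N$, and let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $\Psi$ be a scalar-valued network with $L$ hidden layers of width at most $W\ge2$ and with weights at most $B\ge2$. Each neuron may use either tanh or ReLU. For $0<\epsilon<1/2$, there is a tanh network with two hidden layers of width at most
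\[
C(\Omega,L)\,\big(W\log^2(BW/\epsilon)\big)^{Ld}
\]
that is uniformly within $\epsilon$ of $\Psi$ on $\Omega$.
\end{theorem}

\begin{proof}
We first pass to a rational function, following Telgarsky \cite{Tel}. Put $\ell=\log(BW/\epsilon)$ and $\delta=e^{-C_1\ell}$. The functions $\sqrt v$ and $\sigma(\sqrt v)/\sqrt v$ are moderate. Apply Lemma \ref{lem:newman} to them, with $\delta^4$ in place of $\delta$, and substitute $v=z^2+\delta^4$. This approximates $|z|$ and $\sigma(z)/z$ within $C\delta^2$ for $|z|\le1/\delta$. So both activations are within $C\delta$ of rational functions of degree $C(C_1\ell)^2$ on that interval.

The number $A=(CBW)^{L+1}$ bounds all preactivations of $\Psi$, its $C^{0,1/2}$ norm, and the amplification of errors in the activations. For large $C_1$, replacing the activations therefore gives a rational function within $CA\delta$ of $\Psi$. Putting each layer over a common denominator shows that its degree is at most $n=\lceil CC_1^2W\ell^2\rceil^L$. For large $C_1$ we also have $C\delta\le(\epsilon/(An))^{C_0}$.

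Apply Proposition \ref{prop:engine} to $\Psi/A$, with accuracy $\epsilon/A$, $k=0$, $\gamma=1/2$ and $p=\infty$. The widths are at most $Cn^d$ and $Cn\ell^2\le Cn^2$.
\end{proof}

One hidden layer is not enough for Theorem \ref{thm:main}. This is a consequence of Oskolkov's work on radial functions \cite{Osk}. We include a short proof of an explicit bound.

\begin{proposition}\label{prop:one}
Let $d\ge2$. Let $\widehat f$ have one hidden layer of width $N$, any continuous activation, and arbitrary weights. Then $\sup_{|x|\le1}\big||x|-\widehat f(x)\big|\ge1/(32N^2)$.
\end{proposition}

\begin{proof}
Restrict to a two-dimensional unit disc, and use $L^2$ with respect to normalized area. The polynomials of degree $2\mu$ that are orthogonal to all lower degrees have the orthonormal Zernike basis $Z_j$, $|j|\le\mu$, where $Z_j$ has angular frequency $2j$. The projection onto this space of a ridge function with direction angle $\vartheta$ is a multiple of $\sum_je^{-2\mathrm ij\vartheta}Z_j$ \cite{LSh,Osk}.

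Arrange the coefficients $c_j$ of a function in the Toeplitz matrix $(c_{i-j})_{0\le i,j\le\mu}$. For $\widehat f$ and $\mu\ge1$, this matrix has rank at most $N$. For the radial function $|x|$, it is a multiple $a_\mu$ of the identity. The squared Frobenius distance between the two is at least $(\mu+1-N)a_\mu^2$, and each coefficient occurs at most $\mu+1$ times. The squared $L^2$ error is thus at least $\frac12\sum_{\mu\ge2N}a_\mu^2$.

With $t=|x|^2$, the last sum is the squared distance in $L^2(0,1)$ from $\sqrt t$ to the polynomials of degree less than $2N$. By the M\"untz distance formula, that distance is
\[
\frac1{\sqrt2}\prod_{j=0}^{2N-1}\frac{|j-1/2|}{j+3/2}=\frac1{\sqrt2\,(16N^2-1)}.\qedhere
\]
\end{proof}

\subsection{Examples}

\paragraph{Composite solids.} Let $\Omega\subset\R^3$ be a bounded Lipschitz domain whose boundary consists of finitely many semialgebraic patches. Let the conductivity $a>0$ be constant on each piece of a finite semialgebraic partition. The pieces need not be Lipschitz, so inclusions may have cusps or touch each other. The solution of $-\operatorname{div}(a\nabla u)=1$ with $u=0$ on $\partial\Omega$ is H\"older continuous \cite[Theorem 8.29]{GiT}. Theorem \ref{thm:pde} gives exponential convergence in $H^1$ and in $L^\infty$.

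\paragraph{Kinks and shocks.} Let $u_0$ be Lipschitz on $\R^{d-1}$ and subanalytic on every bounded cube. The viscosity solution of $\partial_tu+\frac12|\nabla u|^2=0$ with initial value $u_0$ is given by the Hopf--Lax formula \cite{Eva},
\[
u(t,x)=\min_y\Big(u_0(y)+\frac{|x-y|^2}{2t}\Big).
\]
On a bounded space-time box the minimizers stay bounded, so $u$ is subanalytic there. It is also Lipschitz. Theorem \ref{thm:main} applies in $L^\infty$ and in $W^{1,p}$ for every $p<\infty$. Taking $p=4$ shows that the $L^2$ norm of the PDE residual can be made to decay at the same rate. For $d=2$, the bounded subanalytic function $\partial_xu$ is the entropy solution of Burgers' equation with initial value $u_0'$. It is therefore approximated at the rate \eqref{eq:rate} in $L^p$, $p<\infty$.

\section{Summary and discussion}\label{sec:disc}

We have shown that two hidden tanh layers converge exponentially for subanalytic functions and for solutions of linear elliptic problems with subanalytic geometry and data, in the norms specified in Theorems \ref{thm:main} and \ref{thm:pde}. There are two main ingredients. Proposition \ref{prop:engine} turns rational approximation in measure into approximation by two hidden layers in a Sobolev norm. Theorem \ref{thm:flow} provides the group from which regularity follows. Table \ref{tab} places the results beside earlier exponential bounds.

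\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.1cm}|l|l|l|}\hline
source & target & activation & hidden layers & exponent $\alpha$\\\hline
\cite{Mha} & analytic & smooth & 1 & $1/d$\\\hline
\cite{DLM} & analytic & tanh & 2 & $1/(d+1)$\\\hline
\cite{MOPS} & corner and edge singularities in certain polytopes, $d=2,3$ & ReLU & growing & $1/(2d+1)$\\\hline
this work & subanalytic functions; elliptic solutions on subanalytic domains, $d\ge2$ & tanh & 2 & $1/(4d^2)$\\\hline
\end{tabular}
\caption{Error bounds of the form $C\exp(-cN^\alpha)$. Here $N$ is the width, except in \cite{MOPS}, where it is the number of nonzero weights.}\label{tab}
\end{table}

The connection between networks and rational functions was developed by Telgarsky \cite{Tel}. His passage from rational functions to ReLU networks needs a lower bound on the denominator and a depth that grows with the accuracy. Proposition \ref{prop:engine} needs neither, and it controls derivatives. Rational approximation near singular curves is studied in \cite{BHH}. Lemmas \ref{lem:newman} and \ref{lem:measure} are tools assembled from known techniques, and we have not tried to optimize them. Theorem \ref{thm:collapse} complements the hierarchy of \cite{Saf}, in which the dimension grows, and the exact simulation of ReLU networks by two hidden ReLU layers in \cite{BHRSY}.

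Deriving analyticity from a family of transformations is an old idea, known as the parameter trick \cite{Ang}. The same mechanism underlies shape holomorphy \cite{CSZ}. Our contribution is a family that exists for every subanalytic geometry. It must be bi-Lipschitz, so that it acts on $H^1$, and analytic in its parameter uniformly up to the singular set. Bi-Lipschitz triviality is due to Mostowski, Parusi\'nski and Valette \cite{Mos,Par,Val05}, and the lifting through layers in Section \ref{sec:flow} is modelled on Valette's. Trivializations that are analytic in the parameter were constructed by Parusi\'nski and P\u aunescu \cite{PP}. The complex cells of Binyamini and Novikov \cite{BN} give related holomorphic control of subanalytic functions. We are not aware of an earlier construction that combines the two properties in the form of Theorem \ref{thm:flow}.

On polygons and polyhedra, the estimates of \cite{BG,CDN} are sharper than \eqref{eq:reg}. Their weights degenerate only at corners and edges, whereas our vector fields degenerate at all cell boundaries. In exchange, Theorem \ref{thm:reg} needs no classification of the singularities. For shocks, rates for tanh networks were recently obtained in \cite{CLL} by emulating piecewise linear functions. The Burgers example above shows that subanalytic data allow an exponential approximation rate.

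The results have several limitations. The exponent $1/(4d^2)$ is smaller than the known ones in the cases where those apply, and we do not claim that it is optimal. The constants depend on the geometry and, unlike those of \cite{DLM}, are not explicit. The regularity theorem covers linear problems only. We prove that accurate networks exist, and not that training finds them.

Finally, the weights are large. For singular targets at this depth, some growth is unavoidable. A network with two hidden layers, width $N$ and weights at most $B\ge1$ has second derivatives of size at most $CN^3B^5$. If it is uniformly within a small $\epsilon$ of $|x|$ on the unit ball, a second difference at the origin with step $4\epsilon$ gives $N^3B^5\ge c/\epsilon$. An exponential rate therefore forces the weights to grow at least like $\exp(cN^\alpha)$.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:cone}
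Let $\Omega$ be a bounded Lipschitz domain. There are a polynomial map $\nu:\R^d\to\R^d$ and a $\delta_0\in(0,1/2]$ such that $x+h(\nu(x)+t)\in\Omega$ for all $x\in\Omega$, $t\in I$ and $0\le h\le\delta_0$.
\end{lemma}

\begin{proof}
Cover $\overline\Omega$ by finitely many open sets $G_i$, with open cones $K_i$ and a number $r_0>0$, such that $x+z\in\Omega$ whenever $x\in G_i\cap\Omega$, $z\in K_i$ and $|z|<r_0$. Choose $e_i$ with $e_i+[-1,2]^d\subset K_i$. Let $\chi_i$ be a continuous partition of unity on $\overline\Omega$, with compact supports in the $G_i$. Choose a polynomial map $\nu$ whose components are within $1$ of those of $\sum_i\chi_ie_i$ on $\overline\Omega$.

Then $\nu(x)+t=\sum_i\chi_i(x)(e_i+z)$ for some $z\in[-1,2]^d$. Starting from $x$, take the steps $h\chi_i(x)(e_i+z)$ one after another. For small $h$, each nonzero step starts in $G_i\cap\Omega$, and hence ends in $\Omega$.
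\end{proof}

The next lemma is a quantitative form of the theorems of Bernstein and Siciak on separate analyticity \cite{Sic}.

\begin{lemma}\label{lem:cross}
For $n\in\N_0$ and $0<\rho\le1/2$, there are $r,C>0$ with the following properties.
\begin{itemize}
\item[(a)] Suppose that $F:[-1,1]^n\to\R$ extends in each variable separately to $\D_2$ with bound $M$, for all real values of the other variables. Then $F$ extends to $\D_r^n$ with bound $CM$.
\item[(b)] Let $F:[-1,1]^n\times\D_1\to\mathbb C$ be bounded by $M$ and holomorphic in the last variable. Suppose that $F(\cdot,z)$ extends to $\D_2^n$ with bound $M$, for all $z$ in an interval $J\subset[0,1/2]$ of length $\rho$. Then $F$ extends to $\D_r^{n+1}$ with bound $CM$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $F$ is Lipschitz. Let $c_\alpha$ be its tensor Chebyshev coefficients. The univariate estimate in the variable with the largest $\alpha_i$ gives $|c_\alpha|\le CMe^{-c|\alpha|}$. The Chebyshev polynomials satisfy $|T_j|\le e^{2rj}$ on $\D_r$. For small $r$, the series therefore converges on $\D_r^n$ with the stated bound.

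(b) By Vitali's theorem, $F(\cdot,z)$ is continuous for every $z\in\D_1$. Its Chebyshev coefficients $c_\alpha(z)$ are holomorphic and bounded by $2^nM$. On $J$ they are bounded by $CMe^{-c|\alpha|}$. For $|z|\le1/2$, the harmonic measure of $J$ in $\D_1\setminus J$ is bounded below in terms of $\rho$ alone. The two-constants theorem gives $|c_\alpha(z)|\le CMe^{-c'|\alpha|}$ for these $z$. Sum the series as in (a).
\end{proof}

\begin{lemma}\label{lem:frac}
Let $f$ be sectorial on a bounded open set $\Omega$, and let $f\in W^{k,q}(\Omega)$ with $1\le p<q$. Then $f\in W^{k+\gamma,p}(\Omega)$ for some $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
Extend $f$ by $\sum_j1_{O_j}V_j(v^j)$. Let $Z$ be a thin set that contains the boundaries of the $O_j$, and outside which the $v^j$ are analytic. By (S2), on bounded sets the functions $v_i^j$, their reciprocals and their derivatives up to order $k+1$ are at most $C\dist(\cdot,Z)^{-C}$. Let $g$ be a derivative of $f$ of order $k$. Cauchy's estimates for $V_j$ and the chain rule give $|\nabla g|\le C\dist(\cdot,Z)^{-C_1}$ on bounded sets.

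Let $|z|\le\rho\le1$. If $\dist(x,Z)\ge2\rho$, then $|g(x+z)-g(x)|\le C|z|\rho^{-C_1}$. By (S3), the other points of $\Omega$ form a set of measure at most $C\rho$. H\"older's inequality gives
\[
\norm{g(\cdot+z)-g}_{L^p(\Omega\cap(\Omega-z))}\le C|z|\rho^{-C_1}+C\rho^{1/p-1/q}.
\]
With $\rho=|z|^{1/(C_1+1)}$, the right side is at most $C|z|^{2\gamma}$ for some $\gamma\in(0,1)$. Its $p$-th power is integrable against $|z|^{-d-\gamma p}\,dz$ near the origin, which proves the claim.
\end{proof}

\end{document}
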